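# Reversal of the Asymmetry in Optimal Two-State Variance Adaptation

Claude

*Autonomous unpublished manuscript*

**An ideal observer of a signal whose variance switches between two values is known to react more strongly to an increase than to a decrease. The existing proof, due to DeWeese and Zador, covers one time step, rare switches, and sufficiently large jumps. Here we compare the two mean responses at all times, for an observer who is initially certain of the old variance. Our class of signals contains every everywhere-positive symmetric log-concave density and every generalized gaussian. In this class the first-step asymmetry holds for all jump sizes and all switching probabilities $x<1/2$. For each jump size and all sufficiently small $x$, the two response curves cross exactly once. The upward response leads until time $t_*\log(1/x)-c_*\log\log(1/x)+O(1)$, with explicit constants $t_*$ and $c_*$, and trails ever after. For densities that are only known to lie within constant factors of $\exp(-a|s|^n)$, the smallest ratio of standard deviations that guarantees the initial asymmetry at small $x$ is exactly $2^{1/n}$.**

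## 1 Introduction

Sensory neurons adjust their gain to the variance of their input, and they often do so faster when the variance rises than when it falls (Smirnakis, Berry, Warland, Bialek, & Meister, 1997; Fairhall, Lewen, Bialek, & de Ruyter van Steveninck, 2001). This difference need not be a defect of the machinery. A large sample value is strong evidence against a low variance, whereas a small value is compatible with any variance.

DeWeese and Zador (1998) turned this observation into a theorem about the Bayesian estimator of a two-valued standard deviation. For signals with an exponential tail, they proved that the mean response one step after an upward jump exceeds the response after a downward jump, provided that switches are rare and the two standard deviations differ by a factor greater than 2. For tails of the form $\exp(-as^n)$, they stated that a factor greater than $(n+1)/n$ suffices. They studied later times by simulation.

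The view of adaptation as inference has since been developed by Wark, Fairhall, and Rieke (2009), Młynarski and Hermundstad (2018), and Conti and Mora (2022). On the mathematical side, Kullback-Leibler divergences are known to govern both the average error of the filter under rare switching (Khasminskii & Zeitouni, 1996) and the leading-order delay in detecting a change (Lai, 1998; Tartakovsky & Veeravalli, 2005). Those results locate the main rise of each response curve. They do not order the two curves at every time, and we know of no earlier result that does.

Here we determine that order. We first remove the restrictions on jump size and switching rate from the one-step theorem, for a class of signals that includes the positive symmetric log-concave densities. We then prove our main result for the same class: when switches are rare, the asymmetry reverses exactly once, at a time that we locate to within a bounded number of steps. Finally, we return to signals constrained only by bounds and a tail shape, and find the exact jump size that guarantees the initial asymmetry under rare switching.

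## 2 General Framework

**2.1 Markov Generating Process.** The hidden scale $\sigma_i$ takes the values $\sigma_{low}=1$ and $\sigma_{high}=r>1$, and switches with probability $x\in(0,1/2)$ at each step. The observed signal is $s_i=\sigma_iy_i$, where the $y_i$ are independent and identically distributed (i.i.d.) with a density $f>0$ on $(0,\infty)$. The low and high signal densities are

$$q(s)=f(s),\qquad p(s)=f(s/r)/r. \tag{2.1}$$

Symmetric real signals and spherically symmetric vector signals are included, since their magnitude is a sufficient statistic for the scale.

**2.2 Optimal Bayesian Estimator.** We use the probe of DeWeese and Zador's theorem, continued in time. At time 0 the estimator is certain of the old level, and all samples $s_1,s_2,\ldots$ come from the new level. Put

$$\epsilon=\frac{x}{1-x},\qquad b=\log\frac1\epsilon,$$

and let $\ell_i$ be the log likelihood ratio of $s_i$ in favor of the new level. By Bayes's rule, the posterior odds of the new level satisfy

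$$O_0=0,\qquad O_k=e^{\ell_k}\,T(O_{k-1}),\qquad T(z)=\frac{\epsilon+z}{1+\epsilon z}. \tag{2.2}$$

We write $U_k$ for $E[O_k/(1+O_k)]$ after an upward jump and $D_k$ for the same quantity after a downward jump. Each is the average fraction of the jump that the posterior mean of $\sigma$ has covered by step $k$. The quantities $P_{up}$ and $P_{down}$ of DeWeese and Zador are $U_1$ and $D_1$.

We will also use the divergences

$$K_{up}=\int p\log\frac pq,\qquad K_{down}=\int q\log\frac qp,$$

$$H_{up}(\gamma)=\int(p-\gamma q)_+,\qquad H_{down}(\gamma)=\int(q-\gamma p)_+ .$$

We allow $K_{up}=\infty$, with the convention $1/\infty=0$.

## 3 Examples

This section states the results for two kinds of signal. All proofs are in the appendix.

**3.1 Log-Concave and Related Signals.** Let $F$ be the distribution function of $f$, and let $Q=F^{-1}$. The assumptions are these:

1. The density $g(u)=e^uf(e^u)$ of $\log y_i$ is log-concave. In particular, $p/q$ is nondecreasing in $s$.
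2. The product $\kappa(\alpha)=Q(\alpha)Q(1-\alpha)$ is nondecreasing and not constant on $(0,1/2]$.
3. The integral $\int q^2/p$ is finite.

Assumption 2 says that $\log y_i$ is skewed to the left in a standard quantile sense (Doksum, 1975; MacGillivray, 1986).

**Proposition 1.** *Assumptions 1–3 hold for every $r>1$ in each of the following cases:*

*(a) $f$ is positive, nonincreasing, and log-concave on $(0,\infty)$.*

*(b) $f(s)\propto s^{d-1}\exp(-as^n)$, with any $a,d,n>0$.*

Case (a) covers all positive symmetric log-concave signal densities. Case (b) covers all generalized gaussians, as well as isotropic gaussian vectors of any dimension.

*3.1.1 The First Time Step.* No small parameter is needed at the first step.

**Theorem 1.** *Under assumptions 1 and 2, for every $r>1$ and every $x\in(0,1/2)$,*

$$U_1-D_1=2x(1-x)^2\int_1^\infty\left[\frac1{(1-x+x\gamma)^3}-\frac1{(x+(1-x)\gamma)^3}\right]\big[H_{up}(\gamma)-H_{down}(\gamma)\big]\,d\gamma>0. \tag{3.1}$$

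*3.1.2 The Entire Time Course.* Define

$$\psi_{down}(\lambda)=-\log\int p^\lambda q^{1-\lambda},\qquad t_*=\min_{0<\lambda<1}\frac{1+\lambda}{\psi_{down}(\lambda)}. \tag{3.2}$$

The minimum is attained at a unique point $\lambda_*$ (see section A.3).

**Theorem 2.** *Fix $f$ and $r>1$ satisfying assumptions 1–3.*

*(a) For all sufficiently small $x$, there is an integer $k_*$ such that*

$$U_k>D_k\quad\text{for all }1\le k<k_*,\qquad U_k<D_k\quad\text{for all }k>k_* .$$

*As $x\to0$,*

$$k_*=t_*\,b-\frac{3}{2\psi_{down}(\lambda_*)}\log b+O(1). \tag{3.3}$$

*Moreover, $K_{up}>K_{down}$, and as $x\to0$,*

$$\lim_{k\to\infty}(D_k-U_k)=\left(\frac1{K_{down}}-\frac1{K_{up}}+o(1)\right)x\log\frac1x. \tag{3.4}$$

*(b) For all $x<1/2$ sufficiently close to $1/2$, we have $U_k<D_k$ for every $k\ge2$.*

Part (b) shows that the first step is the only one at which the upward response leads for every switching rate.

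For gaussian signals, $\psi_{down}(\lambda)=\lambda\log r+\frac12\log(1-\lambda+\lambda r^{-2})$. At $r=4$, equation 3.3 gives $t_*\approx3.8$, and the coefficient of $\log b$ is about $-3.5$. The classical detection delays are $b/K_{up}\approx0.16\,b$ and $b/K_{down}\approx1.09\,b$, so for small $x$ the reversal comes well after both curves have risen.

**3.2 Other Signal Distributions.** We now drop assumptions 1–3. Say that $f$ has *tail order* $n>0$ if, for some $a>0$, the function $f(s)\exp(as^n)$ lies between two positive constants. This includes every density that is bounded above and below on an initial interval and proportional to $\exp(-as^n)$ beyond it, as in DeWeese and Zador's theorem.

**Theorem 3.** *Let $n>0$.*

*(a) If $f$ has tail order $n$ and $r\ge2^{1/n}$, there is a $c>0$ such that, for all sufficiently small $x$, we have $U_k>D_k$ for $1\le k\le cb$.*

*(b) If $1<r<2^{1/n}$, there are a continuous nonincreasing $f$ of tail order $n$ and a $c>0$ such that, for all sufficiently small $x$, we have $U_k<D_k$ for $1\le k\le cb$. This $f$ is exactly proportional to $\exp(-as^n)$ for large $s$.*

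For $n=1$, part (a) extends the original theorem from one step to order $\log(1/x)$ steps and adds the endpoint $r=2$. The condition $r>(n+1)/n$ is stronger than necessary when $n>1$, and it is not sufficient when $n<1$.

## 4 Discussion

**4.1 Main Result.** Under assumptions 1–3, the upward response always leads at the first step. When switches are rare, it keeps the lead without interruption until the time given by equation 3.3 and then loses it permanently.

We have proved a single crossing for $x$ near 0 and for $x$ near $1/2$. We have not settled intermediate switching rates. Our results also do not cover an uncertain initial state, or the many-valued and diffusing priors for which DeWeese and Zador observed slower late convergence after upward jumps in simulations.

**4.2 Intuition Behind the Main Result.** The following argument is not used in the proofs. Let $\pi$ be the posterior probability of the high level in the stationary environment. Then

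$$E[1-\pi;\ \text{high}]=E[\pi(1-\pi)]=E[\pi;\ \text{low}],$$

so the estimator accumulates the same error at the two levels. It accumulates less through lag at the high level, because it recognizes increases sooner. It must therefore accumulate more there through false alarms. The curves cross when the last of the downward lag falls below this difference in false alarms.

**4.3 Connection with Experiment.** For an observer matched to a rarely switching two-level environment, equation 3.3 predicts a crossing time that grows logarithmically with the mean interval between switches. Measured in independent samples, the slope $t_*$ depends only on the stimulus distributions. The reversed difference in equation 3.4 is small, so detecting it would require many more trials than detecting the early asymmetry.

## Appendix: Proofs

**A.1 Proof of Proposition 1.** Write $g=e^{-V}$ and $w(\alpha)=g(\log Q(\alpha))=Q(\alpha)f(Q(\alpha))$. Then

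$$(\log\kappa)'(\alpha)=\frac1{w(\alpha)}-\frac1{w(1-\alpha)}.$$

Thus $\kappa$ is nondecreasing on $(0,1/2]$ if $w(\alpha)\le w(1-\alpha)$ there. Derivatives of convex functions below are right derivatives.

(a) Write $f=e^{-\phi}$ with $\phi$ convex and nondecreasing. Then $V(u)=\phi(e^u)-u$ is convex, and $q/p\le r$. This gives assumptions 1 and 3.

Suppose that $w(\alpha)>w(1-\alpha)$ for some $\alpha<1/2$, and put $s=Q(1-\alpha)$. Convexity forces $V'(\log s)>0$, that is, $s\phi'(s)>1$. Hence

$$\alpha=\int_s^\infty f\le\frac{f(s)}{\phi'(s)}<sf(s)=w(1-\alpha)<w(\alpha)\le\alpha,$$

where the last step holds because $f$ is nonincreasing. This is a contradiction, so $\kappa$ is nondecreasing. Also $Q(\alpha)=O(\alpha)$ and $Q(1-\alpha)=O(\log(1/\alpha))$ as $\alpha\to0$. Therefore $\kappa(\alpha)\to0$, and $\kappa$ is not constant.

(b) Here $V(u)=ae^{nu}-du+\text{const}$ is convex and $q/p\le r^d$. Since $V''=n(V'+d)$, the heights of $V$ above its minimum at slopes $y>0$ and $-y$ are, respectively,

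$$\int_0^y\frac{z\,dz}{n(d+z)}\qquad\text{and}\qquad\int_0^y\frac{z\,dz}{n(d-z)}\quad(y<d).$$

At equal heights, the right flank of $V$ is therefore steeper than the left. On either flank the mass beyond height $v_0$ is $\int_{v_0}^\infty e^{-v}\,dv/|V'|$, so this mass is smaller on the right. In other words, $w(\alpha')=w(\beta)$ with $\alpha'<\beta$ implies $\alpha'>1-\beta$.

If $w(\alpha)\ge w(1-\alpha)$ for some $\alpha<1/2$, then continuity and $w(0+)=0$ give an $\alpha'\le\alpha$ with $w(\alpha')=w(1-\alpha)$. This contradicts the implication just proved. Hence $\kappa$ is strictly increasing. ∎

**A.2 Proof of Asymmetry at the First Step.** In this subsection assumptions 1 and 2 hold. The first lemma expresses an asymmetry of the receiver operating characteristic of $p$ against $q$. The relation between such asymmetry and the order of the two Kullback-Leibler divergences was studied by Hughes and Bhattacharya (2013) and Bhattacharya and Hughes (2015).

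**Lemma 1.** *We have $H_{up}\ge H_{down}$ on $[1,\infty)$, with strict inequality on some interval.*

*Proof.* Since $p/q$ is nondecreasing, $H_{down}(\gamma)=\sup_s[F(s)-\gamma F(s/r)]$ for all $\gamma>0$. Fix $s$ and put $\beta=F(s)$ and $\alpha=F(s/r)$. Then $\alpha<\beta$ and $Q(\beta)=rQ(\alpha)$.

If $\alpha+\beta\ge1$ and $\gamma\ge1$, integrating $p-\gamma q$ over $(s,\infty)$ gives

$$H_{up}(\gamma)\ge1-\alpha-\gamma(1-\beta)=\beta-\gamma\alpha+(\gamma-1)(\alpha+\beta-1)\ge\beta-\gamma\alpha.$$

If $\alpha+\beta<1$, then $\kappa(\alpha)\le\kappa(\beta)$ by assumption 2 and the symmetry $\kappa(\beta)=\kappa(1-\beta)$. Hence $Q(1-\alpha)\le rQ(1-\beta)$. The set $(Q(1-\alpha),\infty)$ therefore has $q$-mass $\alpha$ and $p$-mass at least $\beta$. So $H_{up}(\gamma)\ge\beta-\gamma\alpha$ for every $\gamma>0$, strictly if $\kappa(\alpha)<\kappa(\beta)$. Taking the supremum over $s$ proves the weak inequality.

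For strictness, let $\alpha_j=F(r^{-j}Q(1/2))$, which decreases from $1/2$ to 0. By assumption 2, $\kappa(\alpha_{j+1})<\kappa(\alpha_j)$ for some $j\ge0$. Take $s=Q(\alpha_j)$ and $\gamma=q(s)/p(s)$. Then

$$H_{down}(\gamma)=\alpha_j-\gamma\alpha_{j+1}<H_{up}(\gamma).$$

The identity $H_{up}(\gamma)=1-\gamma+\gamma H_{down}(1/\gamma)$ and its counterpart with the directions exchanged show that $H_{up}\le H_{down}$ on $(0,1]$. Our $\gamma$ therefore exceeds 1, and continuity gives an interval. ∎

We now use the standard representation of an $f$-divergence in terms of $H_{up}$ and $H_{down}$ (see Sason & Verdú, 2016). Let $h$ be convex and twice continuously differentiable on $(0,\infty)$. Taylor's formula reads

$$h(z)=h(1)+h'(1)(z-1)+\int_1^\infty h''(\gamma)(z-\gamma)_+\,d\gamma+\int_0^1h''(\gamma)(\gamma-z)_+\,d\gamma .$$

Set $z=p/q$, integrate against $q$, and replace $\gamma$ by $1/\gamma$ in the last term. Doing the same with $p$ and $q$ exchanged and subtracting gives

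$$\int q\,h(p/q)-\int p\,h(q/p)=\int_1^\infty\big[h''(\gamma)-\gamma^{-3}h''(1/\gamma)\big]\big[H_{up}(\gamma)-H_{down}(\gamma)\big]\,d\gamma. \tag{A.1}$$

This holds when both integrals on the left are finite. It also holds, with $+\infty$ allowed, when the second is finite and the first bracket on the right is nonnegative.

*Proof of Theorem 1.* Take $h(z)=xz^2/(1-x+xz)$, for which $h''(z)=2x(1-x)^2/(1-x+xz)^3$. The left side of equation A.1 is $U_1-D_1$, which proves the identity in equation 3.1 for all $x\in(0,1)$. For $x<1/2$ and $\gamma>1$, the first bracket in equation 3.1 is positive, because

$$x+(1-x)\gamma-(1-x+x\gamma)=(1-2x)(\gamma-1)>0.$$

Lemma 1 completes the proof. ∎

For later times we need the moments

$$M_{up}(\lambda)=\int p^{1+\lambda}q^{-\lambda},\qquad M_{down}(\lambda)=\int q^{1+\lambda}p^{-\lambda}.$$

Under assumption 3, $K_{down}$ is finite and $M_{down}$ is finite on $[-1,1]$. Apply equation A.1 with $h(z)=z^{1+\lambda}/(\lambda(1+\lambda))$, or with $h(z)=z\log z$ when $\lambda=0$. The first bracket becomes $\gamma^{\lambda-1}-\gamma^{-\lambda-2}$, which is positive for $\lambda>-1/2$. Under assumptions 1–3, therefore,

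$$K_{up}>K_{down},\qquad M_{up}>M_{down}\ \text{ on }(0,1],\qquad M_{up}<M_{down}\ \text{ on }(-1/2,0). \tag{A.2}$$

**A.3 Bounds on the Response Curves.** This subsection uses only that $p$ and $q$ are distinct positive densities. Fix a direction and drop its subscript. Write

$$S_k=\sum_{i=1}^k\ell_i,\qquad m_k=E\frac{O_k}{1+O_k},\qquad R_k=1-m_k .$$

Then $M(\lambda)=Ee^{\lambda\ell_1}$, $M(-1)=1$, and $K=E\ell_1\in(0,\infty]$. Let $K'$ be the value of $K$ for the opposite direction.

The function $\psi(\lambda)=-\log M(-\lambda)$ is continuous on $[0,1]$ and vanishes at both ends. Inside the interval it is smooth, with $\psi''<0$. By monotone convergence, $\psi(\lambda)/\lambda\uparrow K$ and $\psi(1-\lambda)/\lambda\uparrow K'$ as $\lambda\downarrow0$. Also $\psi_{up}(\lambda)=\psi_{down}(1-\lambda)$. For $t>0$, define

$$I(t)=\max_{0\le\lambda\le1}[\lambda-t\log M(\lambda)],\qquad J(t)=\max_{0\le\lambda\le1}[t\psi(\lambda)-\lambda].$$

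The first maximum exists because $M$ is lower semicontinuous, by Fatou's lemma. The function $J$ is continuous and nondecreasing, and $I$ is continuous if $M(1)<\infty$.

The map $T$ is increasing and 1-Lipschitz. It satisfies $T(z)\le\epsilon+z$ and $T(1/z)=1/T(z)$. So $Z_k=1/O_k$ obeys $Z_k=e^{-\ell_k}T(Z_{k-1})$, with $T(\infty)=e^b$. Induction gives

$$O_k\le\epsilon\sum_{j=0}^{k-1}e^{S_k-S_j},\qquad Z_k\le e^{b-S_k}+\epsilon\sum_{j=1}^{k-1}e^{-(S_k-S_j)}. \tag{A.3}$$

Extend the i.i.d. sequence $\ell_i$ to $i\le0$, and let $O'$ solve equation 2.2 starting from $O'_{-N}=0$, where $N\ge1$. We call $O'$ the filter started $N$ steps earlier. The variable $O'_k$ has the law of $O_{k+N}$, and $O'_k\ge O_k$. Hence $R_k$ decreases to a limit $R_\infty$.

**Lemma 2.** *For all $k\ge1$,*

$$m_k\le ke^{-bI(k/b)},\qquad R_k-R_\infty\le E\min(1,e^{b-S_k})\le e^{-bJ(k/b)}. \tag{A.4}$$

*If $b\to\infty$ and $k/b\to t\in(0,\infty)$, then*

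$$m_k\ge e^{-b(I(t)+o(1))},\qquad R_k\ge e^{-b(J(t)+o(1))}. \tag{A.5}$$

*Proof.* For $\lambda\in[0,1]$ we have $\min(1,z)\le z^\lambda$ and $M(\lambda)\ge1$. Equation A.3 then gives

$$m_k\le\sum_{j=1}^kE\min(1,e^{S_j-b})\le ke^{-\lambda b}M(\lambda)^k .$$

For the filter started $N$ steps earlier, put $Z'=1/O'$. Then $0\le Z_1-Z_1'\le e^{b-\ell_1}$, and the Lipschitz property gives $Z_k-Z'_k\le e^{b-S_k}$. Thus

$$R_k-R_{k+N}\le E\min(1,e^{b-S_k})\le e^{\lambda b-k\psi(\lambda)}.$$

Letting $N\to\infty$ and optimizing over $\lambda$ proves equation A.4.

For the lower bounds we use the cyclic shift argument (Spitzer, 1956). A finite sequence with sum zero has a cyclic shift whose terminal sums are all nonnegative: end the sequence where its partial sum is largest. Apply this to $\ell_i-S_k/k$. Some cyclic shift of $(\ell_1,\ldots,\ell_k)$ then satisfies $S_k-S_j\ge\min(0,S_k)$ for all $j$. On this event, equation A.3 gives $Z_k\le2\max(1,e^{b-S_k})$ as soon as $\epsilon k\le1$.

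Likewise, some shift satisfies $S_k-S_j\le\max(0,S_k)$ for all $j$, and on that event $O_k\le k\max(1,e^{S_k-b})$. Shifts preserve both $S_k$ and the joint law, so

$$m_k\ge\frac{E\min(1,e^{S_k-b})}{3k},\qquad R_k\ge\frac{E\min(1,e^{b-S_k})}{k(k+1)}.$$

Let $\Lambda^*$ be the Legendre transform of $\log M$. Cramér's theorem on the real line needs no moment assumption (Dembo & Zeitouni, 1998, theorem 2.2.3). It gives $\liminf k^{-1}\log P(|S_k/k-y|<\eta)\ge-\Lambda^*(y)$ for all $y$ and all $\eta>0$. Hence

$$\liminf\frac{\log m_k}{b}\ge\sup_{y:\,\Lambda^*(y)<\infty}\ \min_{0\le\lambda\le1}\big[\lambda(ty-1)-t\Lambda^*(y)\big]=\min_{0\le\lambda\le1}[t\log M(\lambda)-\lambda]=-I(t).$$

The bracket is affine in $\lambda$ on a compact interval, and concave and upper semicontinuous in $y$. The minimax theorem therefore permits the exchange (Sion, 1958), and Legendre duality evaluates the supremum. The same calculation with $\lambda(1-ty)$ in place of $\lambda(ty-1)$ gives the bound for $R_k$. ∎

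**Lemma 3.** *If $M_{up}(1)>M_{down}(1)$, there is a $c>0$ such that $U_k>D_k$ for $1\le k\le cb$ and all sufficiently small $x$. The same holds with the directions exchanged.*

*Proof.* Put $\mu=M_{down}(1)\in[1,\infty)$. Equation A.3 gives $D_k\le\epsilon\sum_{j=1}^k\mu^j\le\epsilon k\mu^k$.

In the upward direction, choose $A>0$ with $\rho=E[e^{\ell_1};\,\ell_1\le A]>\mu$, and put $c=1/(2A)$. Let $k\le cb$ with $b$ large. If $\ell_1,\ldots,\ell_k\le A$, then $O_j\le\epsilon ke^{Ak}\le1$ for all $j\le k$. Since $T(0)=\epsilon$ and $T(z)\ge z/(1+\epsilon)$ for $z\le1$, it follows that $O_k\ge\epsilon e^{S_k}(1+\epsilon)^{-k}$ on this event. Therefore $U_k\ge\epsilon\rho^k/3$. This exceeds $D_k$ for $k_0\le k\le cb$, where $k_0$ does not depend on $x$.

For each of the finitely many $k<k_0$, we have $O_k/\epsilon\to\sum_{j<k}e^{S_k-S_j}$ pointwise as $x\to0$. Fatou's lemma gives

$$\liminf_{x\to0}U_k/\epsilon\ge\sum_{j=1}^kM_{up}(1)^j>\sum_{j=1}^k\mu^j. \qquad ∎$$

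The next lemma finds the level at which each curve settles. Such logarithmic factors are familiar from random affine recursions (Goldie, 1991) and from the matrix products associated with $T$ (Derrida & Hilhorst, 1983; Havret, 2019). We give a direct proof, using a change of measure of the kind found in Lai (1998).

**Lemma 4.** *As $x\to0$, $R_\infty/(\epsilon b)\to1/K'$.*

*Proof.* Use the bound on $Z_k$ in equation A.3 and let $k\to\infty$. Its first term contributes at most $e^{b/2-k\psi(1/2)}\to0$. For any $\lambda\in(0,1)$, we obtain

$$R_\infty\le\sum_{j\ge1}E\min(1,\epsilon e^{-S_j})\le\epsilon\sum_{j\ge1}\min\big(1,e^{\lambda b-j\psi(1-\lambda)}\big)=\epsilon\left[\frac{\lambda b}{\psi(1-\lambda)}+O(1)\right].$$

Letting $b\to\infty$ and then $\lambda\to0$ proves the upper bound.

For the lower bound we may assume $K'<\infty$. Fix $\theta\in(0,1)$ and put $k=\lfloor\theta b/K'\rfloor$. Starting from $Z^\circ_0=Y_0=0$, define

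$$Z^\circ_i=e^{-\ell_i}T(Z^\circ_{i-1}),\qquad Y_i=e^{-\ell_i}(\epsilon+Y_{i-1}).$$

Every filter started earlier has $Z_k'\ge Z_k^\circ$, so $R_\infty\ge E[Z^\circ_k/(1+Z^\circ_k)]$. On the event $\mathcal E=\{\max_{i\le k}Y_i\le1/b\}$, with $b\ge1$, induction gives $(1+\epsilon)^{-i}Y_i\le Z_i^\circ\le Y_i$. Hence

$$R_\infty\ge(1-o(1))\,E[Y_k;\mathcal E]=(1-o(1))\,\epsilon\sum_{j=1}^kP_j(\mathcal E).$$

Here $P_j$ has density $e^{-(S_k-S_{j-1})}$ with respect to $P$. Under $P_j$, the samples $s_j,\ldots,s_k$ come from the old level.

For $i<j$, the mean of $Y_i$ under $P_j$ is $\epsilon i$. Markov's inequality gives $P_j(\max_{i<j}Y_i>\epsilon k^3)\le1/k$. For $i\ge j$ we have $Y_i\le(Y_{j-1}+\epsilon k)e^W$, where $W$ is the largest sum of consecutive terms among $-\ell_j,\ldots,-\ell_k$.

Under $P_j$ these are at most $k$ i.i.d. terms with finite mean $K'$. By the strong law of large numbers, the first $k$ centered partial sums of such a sequence are uniformly $o(k)$. So $W\le(1+\theta)b/2$ with probability tending to 1, uniformly in $j$. With probability tending to 1, then,

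$$\max_{i\le k}Y_i\le2k^3e^{-(1-\theta)b/2}\le1/b.$$

Thus $R_\infty\ge(1-o(1))\epsilon k$. Letting $\theta\to1$ completes the proof. ∎

To exclude repeated crossings, we need a lower bound on a single step of the downward curve near time $t_*b$. For the rest of this subsection the direction is downward.

Since $\psi$ vanishes at 0 and 1, the minimum in equation 3.2 is attained. Any minimizer maximizes the strictly concave function $t_*\psi(\lambda)-\lambda$, with value 1. Hence $\lambda_*$ is unique and $\psi'(\lambda_*)=1/t_*$. The definition of $t_*$ and the bound $\psi(\lambda)\le K\lambda$ also give

$$t_*>1/K_{down},\qquad J_{down}(t_*)=1,\qquad \operatorname{sign}\big(J_{down}(t)-1\big)=\operatorname{sign}(t-t_*). \tag{A.6}$$

For $t$ near $t_*$, the equation $\psi'(\lambda_t)=1/t$ has a smooth solution $\lambda_t$ near $\lambda_*$. It satisfies $J(t)=t\psi(\lambda_t)-\lambda_t$ and $J'(t)=\psi(\lambda_t)>0$.

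**Lemma 5.** *For sufficiently small $\delta>0$, there are $C_1,C_2>0$ such that, for all large $b$ and all $k$ with $|k/b-t_*|\le2\delta$, the downward curve satisfies*

$$C_1\frac{e^{-bJ(k/b)}}{\sqrt b}\le R_k-R_{k+1}\le R_k-R_\infty\le C_2\frac{e^{-bJ(k/b)}}{\sqrt b}.$$

*Proof.* We tilt the law as in Bahadur and Ranga Rao (1960). Put $t=k/b$ and $\lambda=\lambda_t$, and define $\hat P$ on the first $k$ samples by

$$\frac{dP}{d\hat P}=e^{\lambda S_k-k\psi(\lambda)}=e^{-bJ(t)}e^{\lambda(S_k-b)}. \tag{A.7}$$

Under $\hat P$ the $\ell_i$ are i.i.d. with mean $1/t$, so $\hat ES_k=b$. For small $\delta$, the parameter $\lambda$ stays in a compact subset of $(0,1)$. The variance of $\ell_1$ is then bounded above and away from zero, and its third absolute moment is bounded. Constants $C$ below may change from line to line but do not depend on $k$ or $b$.

By the Berry-Esseen theorem, the distribution function of $S_j$ under $\hat P$ is within $C/\sqrt j$ of the gaussian one with the same mean and variance. Consequently, for a sufficiently large constant $B$ and all large $k$,

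$$\sup_y\hat P(y\le S_j\le y+1)\le\frac C{\sqrt j}\quad(1\le j\le k),\qquad\hat P(|S_k-b|\le B)\ge\frac1{\sqrt k}. \tag{A.8}$$

Equations A.4 and A.7 give

$$R_k-R_\infty\le e^{-bJ(t)}\,\hat Ee^{-\min(\lambda,1-\lambda)|S_k-b|}.$$

Summing over unit intervals with equation A.8 proves the upper bound.

For the lower bound we first construct a set of well-behaved paths. Since $\psi'>0$ near $\lambda_*$, for small $\delta$ there are $\theta\in(0,1)$ and $\rho<1$ such that

$$\hat Ee^{-\theta\ell_1}=e^{\psi(\lambda)-\psi(\lambda+\theta)}\le\rho .$$

Let $X=\sum_{j=0}^{k-1}e^{-\theta S_j}$. For $j\le k/2$, condition on $S_j$ and apply equation A.8 to the remaining increments. This gives

$$\hat E[X;\,|S_k-b|\le B]\le\frac C{\sqrt k}\sum_{j\le k/2}\rho^j+\sum_{j>k/2}\rho^j\le\frac{C_0}{\sqrt k}$$

for a constant $C_0$. Kolmogorov's maximal inequality gives $\hat P(\max_{j\le k}S_j>3b/2)=O(1/b)$. By these two bounds and Markov's inequality, the event

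$$\mathcal E=\Big\{|S_k-b|\le B,\quad X\le4C_0,\quad\max_{j\le k}S_j\le3b/2\Big\}$$

has $\hat P(\mathcal E)\ge1/(2\sqrt k)$ for large $b$. Equation A.7 then gives $P(\mathcal E)\ge e^{-B}e^{-bJ(t)}/(2\sqrt k)$.

Now let $O'$ be the filter started one step earlier, so that $O'_0=\epsilon e^{\ell_0}$. Choose $A$ with $P(|\ell_0|\le A)\ge1/2$, and consider the event $\mathcal E\cap\{|\ell_0|\le A\}$. On it, $\sum_{i<k}e^{-S_i}\le X^{1/\theta}\le C$. Hence, for $0\le j\le k$,

$$O_j\le O'_j\le e^{S_j}\Big(O_0'+\epsilon\sum_{i=0}^{j-1}e^{-S_i}\Big)\le Ce^{S_j-b}.$$

In particular, $O_k'\le C$ and $\epsilon O_j'\le Ce^{-b/2}$. The identity

$$T(z')-T(z)=\frac{(1-\epsilon^2)(z'-z)}{(1+\epsilon z)(1+\epsilon z')}$$

now yields, for large $b$,

$$O_k'-O_k=O_0'\,e^{S_k}\prod_{j=0}^{k-1}\frac{1-\epsilon^2}{(1+\epsilon O_j)(1+\epsilon O_j')}\ge\frac12e^{-A-B}.$$

Finally,

$$R_k-R_{k+1}=E\frac{O'_k-O_k}{(1+O_k)(1+O'_k)}.$$

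The integrand is always nonnegative. It is bounded below by a positive constant on an event of probability at least $P(\mathcal E)/2$. ∎

**A.4 Proof of Theorem 2.** We first compare the exponents of the two curves:

$$I_{up}(t)<I_{down}(t)\quad\text{for }0<t<1/K_{down},\qquad J_{up}(t)>J_{down}(t)\quad\text{for }t>1/K_{up}. \tag{A.9}$$

For the first inequality, assumption 3 gives $\lambda^{-1}\log M_{down}(\lambda)\to K_{down}$ as $\lambda\downarrow0$, so $I_{down}(t)>0$. This suffices if the maximum defining $I_{up}(t)$ is attained at $\lambda=0$. Otherwise, apply equation A.2 at the maximizer.

For the second inequality, let $\lambda$ be the maximizer defining $J_{down}(t)$. There are four cases.

- If $\lambda=0$, then $J_{down}(t)=0$, whereas $J_{up}(t)>0$ because $tK_{up}>1$.
- If $0<\lambda<1/2$, then $\psi_{up}(\lambda)>\psi_{down}(\lambda)$ by equation A.2.
- If $\lambda>1/2$, then $J_{up}(t)\ge t\psi_{up}(1-\lambda)-(1-\lambda)>t\psi_{down}(\lambda)-\lambda$.
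- If $\lambda=1/2$, the two objective functions agree there and $t\psi_{down}'(1/2)=1$. The upward objective then has derivative $-2$ at $1/2$, so its maximum is strictly larger.

This proves equation A.9.

*Part (a).* Put $G_k=U_k-D_k$, $\tau_k=R_k-R_\infty$ in each direction, and $\Delta=R^{up}_\infty-R^{down}_\infty$. By Lemma 4,

$$G_k=\tau_k^{down}-\tau_k^{up}-\Delta,\qquad\Delta=\left(\frac1{K_{down}}-\frac1{K_{up}}+o(1)\right)be^{-b}. \tag{A.10}$$

The constant is positive by equation A.2. This proves equation 3.4.

Fix $\delta$ as in Lemma 5, with $t_*-2\delta>1/K_{down}$. We consider four ranges of $k$, always for sufficiently small $x$.

*Early times.* Lemma 3 and equation A.2 give a $c>0$ with $G_k>0$ for $1\le k\le cb$.

*Intermediate times.* We claim that $G_k>0$ for $cb\le k\le(t_*-\delta)b$. Otherwise there is a sequence with $b\to\infty$, $k/b\to t\in[c,t_*-\delta]$, and $G_k\le0$.

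If $t<1/K_{down}$, Lemma 2 and equation A.9 give $U_k/D_k\to\infty$, a contradiction. If $t\ge1/K_{down}$, Lemmas 2 and 4 give

$$R_k^{up}\le e^{-b(\min(1,J_{up}(t))+o(1))},\qquad R_k^{down}\ge e^{-b(J_{down}(t)+o(1))}.$$

Here $J_{down}(t)<\min(1,J_{up}(t))$ by equations A.6 and A.9. So $G_k=R^{down}_k-R_k^{up}>0$ eventually, again a contradiction.

*Late times.* For all $k\ge(t_*+\delta)b$, equations A.4, A.6, and A.10 give

$$G_k\le e^{-bJ_{down}(t_*+\delta)}-\Delta<0.$$

*The crossing window.* On $|t-t_*|\le2\delta$, equation A.9 and continuity give $J_{up}\ge J_{down}+\eta$ for some $\eta>0$. Put $v_k=b^{-1/2}e^{-bJ_{down}(k/b)}$. By equation A.4, $\tau_k^{up}=o(v_k)$ uniformly for $|k/b-t_*|\le2\delta$. Lemma 5 then gives

$$G_k-G_{k+1}\ge C_1v_k-\tau_k^{up}>0,\qquad\tfrac12C_1v_k\le G_k+\Delta\le C_2v_k. \tag{A.11}$$

Thus $G_k$ is positive up to $(t_*-\delta)b$, negative from $(t_*+\delta)b$ on, and strictly decreasing on a window that contains the gap. The first index $k_*\ge1$ with $G_{k_*}\le0$ therefore has the stated sign properties.

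To locate $k_*$, apply equation A.11 at $k_*-1$ and at $k_*$. The ratio $v_{k-1}/v_k$ is bounded in the window, so $v_{k_*}/\Delta$ lies between two positive constants. Taking logarithms and using equation A.10,

$$bJ_{down}(k_*/b)=b-\tfrac32\log b+O(1).$$

In the window, $J_{down}$ is smooth and its derivative is bounded away from zero. Since $J_{down}(t_*)=1$, it follows that $k_*/b-t_*=O(b^{-1}\log b)$. Taylor expansion, with $J_{down}'(t_*)=\psi_{down}(\lambda_*)$, now gives equation 3.3.

*Part (b).* In either direction, let $\Phi(z)=E[ze^{\ell_1}/(1-z+ze^{\ell_1})]$, which is smooth on $(0,1)$. Put $\xi=1-2x$ and $\pi_k=O_k/(1+O_k)$. Before sample $k$ is seen, the probability assigned to the new level is $\frac12+\xi(\pi_{k-1}-\frac12)$. Hence, uniformly in $k\ge1$,

$$m_k=\Phi(\tfrac12)+\xi\,\Phi'(\tfrac12)\,(m_{k-1}-\tfrac12)+O(\xi^2).$$

In both directions $\Phi(\frac12)$ equals $\bar m=1-\int pq/(p+q)$, which exceeds $\frac12$. So $m_{k-1}=\bar m+O(\xi)$ for $k\ge2$.

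The identity in equation 3.1 expresses $\Phi_{up}(x)-\Phi_{down}(x)$. Differentiating it at $x=\frac12$, we obtain, uniformly in $k\ge2$,

$$U_k-D_k=-24\,\xi\,(\bar m-\tfrac12)\int_1^\infty\frac{\gamma-1}{(1+\gamma)^4}\big[H_{up}(\gamma)-H_{down}(\gamma)\big]\,d\gamma+O(\xi^2).$$

By Lemma 1, this is negative for small $\xi>0$. ∎

**A.5 Proof of Theorem 3.** If $f$ has tail order $n$, then $q/p$ is bounded, so $M_{down}(1)<\infty$. The function $p^2/q$ lies within constant factors of $\exp[as^n(1-2r^{-n})]$. Hence $M_{up}(1)=\infty$ exactly when $r^n\ge2$. Lemma 3 proves part (a).

For part (b), let $r^n<2$. By Lemma 3, it suffices to find $f$ with $M_{up}(1)<M_{down}(1)$. Both quantities are finite, and

$$M_{up}(1)-M_{down}(1)=\int\frac{(p-q)^3}{pq}. \tag{A.12}$$

The sign of this integral does not depend on the normalization of $f$. For $\delta>0$ and $L>r$, take

$$f(s)=\begin{cases}1,&s\le1,\\ s^{-1-\delta},&1\le s\le L,\\ L^{-1-\delta}\exp[1-(s/L)^n],&s\ge L.\end{cases}$$

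We split the integral in equation A.12 into three parts.

- The interval $(0,1)$ contributes $-(r-1)^3/r^2$.
- On $(1,L)$ we have $p/q\le r^\delta$, so the integrand is at most $(r^\delta-1)^3q$. This interval contributes at most $(r^\delta-1)^3/\delta$, which tends to 0 with $\delta$.
- On $(L,\infty)$, the substitution $s=Lv$ shows that the contribution is $CL^{-\delta}$. The constant $C$ does not depend on $L$, and it is finite because $r^n<2$.

Choosing first $\delta$ small and then $L$ large makes the integral negative. ∎
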